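# Tight worst case exponents for the 1/k-facets of the master knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Shim, Chopra and Cao observed that the $1/k$-facets of the master knapsack polytope weaken as the denominator $k$ grows, and proved this for one closed form family. We prove it for all facets, uniformly in the order of the polytope, and determine the worst case rates up to powers of $\log\log k$. For non-negative objectives, removing one facet of denominator at least $k$ weakens the relaxation by a factor of $1+(\log k)^{-2+o(1)}$ in the worst case. Removing all facets of denominator larger than $k$ weakens it by $1+(\log k)^{-1+o(1)}$ in the worst case. In contrast, the valid $1/k$-inequalities, which need not be facets, leave a worst case factor of $1+\Theta(k^{-1/2})$. Thus facets of bounded denominator approximate every master knapsack polytope within $1+\varepsilon$, but the bound required is $\exp(\varepsilon^{-1+o(1)})$, while $O(\varepsilon^{-2})$ suffices for valid inequalities.

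**Mathematics Subject Classification** 90C10 · 90C27

## 1 Introduction

Let $n\ge3$ and $\lambda=(1/n,2/n,\ldots,n/n)$. For an objective $v\ge0$, the *master knapsack problem* $K(n)$ is

$$z^{IP}(v)=\max\{vt:\ \lambda t=1,\ t\ge0,\ t\text{ integer}\}.$$

The *master knapsack polytope* $P(K(n))$ is the convex hull of its feasible solutions. Its facets other than the non-negativity constraints are the *knapsack facets*, which we simply call facets. We write them as $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$. A facet is a *$1/k$-facet* if $k$ is the least positive integer for which

$$\xi_i\in\tfrac1k\mathbb Z\cup\{\tfrac12\}\quad\text{for all }i. \tag{1}$$

We call $k$ its *denominator*.

Chopra, Shim and Steffy [5,6] proposed the $1/k$-facets with small $k$ as cutting planes for integer knapsack problems and showed how to separate them. Shim, Chopra and Cao [17] supported this proposal with a worst case analysis in the sense of Goemans [11]. For a family $R$ of valid inequalities $\eta t\le1$, put

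$$z^R(v)=\max\{vt:\ \lambda t=1,\ t\ge0,\ \eta t\le1\text{ for }\eta\in R\},\qquad \Gamma(R)=\max_{v\ge0,\ v\ne0}\frac{z^R(v)}{z^{IP}(v)}-1 .$$

If $R$ consists of all facets except $\xi$, we write $\gamma(\xi)=\Gamma(R)$. Then $1+\gamma(\xi)$ is the *$\xi$-relaxation gap* of [17].

That paper computes or bounds the gaps for $k\le4$ and proves $\gamma(\xi)\le1/2$ for every facet. For the regular $1/k$-facets of Aráoz et al. [2] it proves $\gamma(\xi)<1/k$, and $\gamma(\xi)\le1/(2k)$ when $k$ is odd. This leaves three questions about the use of small denominators:

1. Is every facet of large denominator weak, and how weak must it be?
2. Can all facets of large denominator be removed at the same time?
3. Among inequalities of small denominator, is anything lost by using only facets?

The following theorems answer these questions. Logarithms are natural, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In particular they do not depend on $n$.

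**Theorem 1.1** *Let $k$ be sufficiently large. Every facet of denominator at least $k$ satisfies*

$$\gamma(\xi)=O\!\left(\frac{(\log\log k)^3}{(\log k)^2}\right).$$

*For suitable orders $n\le k^{O(1)}$ there are facets of odd denominator at least $k$, and of even denominator at least $k$, with*

$$\gamma(\xi)=\Omega\!\left(\frac1{(\log k)^2(\log\log k)^4}\right).$$

**Theorem 1.2** *Let $k$ be sufficiently large, and let $F_k(n)$ be the family of facets of $P(K(n))$ with denominator at most $k$. Then*

$$\Gamma(F_k(n))=O\!\left(\frac{(\log\log k)^2}{\log k}\right)\quad\text{for every }n,$$

$$\Gamma(F_k(n))=\Omega\!\left(\frac1{\log k\,(\log\log k)^6}\right)\quad\text{for some }n\le k^{O(1)}.$$

A *valid $1/k$-inequality* [5] is a vector that satisfies (1) and the superadditive system (2) of Sect. 2. It need not be a facet.

**Theorem 1.3** *Let $I_k(n)$ be the family of valid $1/k$-inequalities for $P(K(n))$. As $k\to\infty$,*

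$$\frac{1-o(1)}{\sqrt{2k}}\ \le\ \sup_n\Gamma(I_k(n))\ \le\ \frac2{\sqrt k}+\frac2k .$$

Facets therefore do weaken as their denominator grows, both singly and collectively. However, the rate $1/k$ of the regular facets is far from the general rate, and the general exponent is the same for both parities. At a given accuracy, insisting on facets raises the required denominators from polynomial to exponential.

The upper bounds of Theorems 1.2 and 1.3 carry over to every integer knapsack problem $\max\{vt:\sum_j a_jt_j\le n,\ t\ge0\text{ integer}\}$ with $v\ge0$ and $a_j\in\{1,\ldots,n\}$. One adds the cuts $\sum_j\eta_{a_j}t_j\le1$. Any point satisfying these cuts and the capacity constraint becomes a point of the master relaxation when equal weights are merged and the slack is added to $t_1$.

In Sect. 2, we bound the denominator of a facet in terms of its generators. In Sect. 3, we describe the certificates used in the proofs. In Sect. 4, we prove the upper bounds of Theorems 1.1 and 1.2, and in Sect. 5 we prove Theorem 1.3. In Sect. 6, we construct strong facets with large denominators. In Sect. 7, we show that facets of small denominator cannot replace them. The powers of $\log\log k$ in our upper and lower bounds do not match, and we do not study the shooting experiment also discussed in [17].

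Approximate descriptions of knapsack polytopes have mostly been studied for binary variables. Bienstock [3] gave extended formulations. Bienstock and McClosky [4] and Faenza and Sanità [10] considered valid inequalities with small coefficients or with few distinct coefficients, with bounds that depend on the number of variables. Eisenbrand et al. [8] used inequalities supported on large items to approximate Gomory closures. These works do not require the inequalities to be facets. Our treatment of small items and our rounding of coefficients follow the approximation schemes of Ibarra and Kim [13] and Lawler [16], and Theorem 1.3 needs little else. The solutions of (2) are discrete maximal dual-feasible functions [7,14]. Köppe and Zhou [15, Appendix B] studied the arithmetic complexity of cyclic group facets as a function of the group order.

## 2 Generators of knapsack facets

We append a coordinate $\eta_0=0$ to every coefficient vector and write $\eta_x$ or $\eta(x)$ as convenient. Let $\Xi(n)$ be the polytope defined by

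$$\eta_1=0,\qquad \eta_x+\eta_{n-x}=1\quad(0\le x\le n),\qquad \eta_x+\eta_{x'}\le\eta_{x+x'}\quad(x+x'\le n). \tag{2}$$

We use the following result of Aráoz [1] and Gomory [12], in the form given in [17, Theorem 2.1].

**Theorem 2.1** *The knapsack facets of $P(K(n))$ are the vertices of $\Xi(n)$, and $\eta t\le1$ is valid for every $\eta\in\Xi(n)$.*

Members of $\Xi(n)$ are non-decreasing. A *triple* $T=(x,x',x'')$ consists of three non-negative integers with sum at most $n$, and we put $\eta(T)=\eta_x+\eta_{x'}+\eta_{x''}$. Given the equations in (2), its inequalities say that $\eta(T)\le1$ for the triples with sum $n$. The *slack* $1-\eta(T)$ of every triple is non-negative for $\eta\in\Xi(n)\cup\{\lambda\}$.

A *packing of capacity $x$* is an integer vector $t\ge0$ with $\sum_i it_i\le x$. Since item 1 fills unused capacity, $z^{IP}(v)$ is the maximum of $vt$ over the packings of capacity $n$.

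An index $2\le b<n/2$ is a *generator* of $\eta\in\Xi(n)$ if

$$\delta_b=\eta_b-\max_{0<x<b}(\eta_x+\eta_{b-x})>0. \tag{3}$$

Suppose that $\eta$ is a convex combination of facets with positive weights. Every inequality of (2) that is tight at $\eta$ is tight at each of these facets. Hence *their generators are all generators of $\eta$.*

The first lemma uses the standard symmetrization of a superadditive function (see [7]).

**Lemma 2.2** *Let $w\ge0$, $w_1=0$ and $z^{IP}(w)\le1$. There is $\hat w\in\Xi(n)$ with $\hat w\ge w$ such that $w$ takes distinct positive values on the generators of $\hat w$. If $kw$ is integer, then $\hat w$ is a valid $1/k$-inequality.*

*Proof* Let $f(x)$ be the maximum of $wt$ over the packings of capacity $x$. Then $f$ is superadditive and $f(n)\le1$. Put $\hat w_x=f(x)$ and $\hat w_{n-x}=1-f(x)$ for $x<n/2$, and put $\hat w_{n/2}=1/2$ if $n$ is even. Since $f(x)+f(n-x)\le1$, we have $\hat w\ge f\ge w$.

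Let $1\le x\le x'\le x''$ have sum $n$. If $x''<n/2$, their coefficients sum to at most $f(n)\le1$. Otherwise $x,x'<n/2$ and

$$\hat w_x+\hat w_{x'}\le f(x+x')\le\hat w_{x+x'}=1-\hat w_{x''}.$$

Thus $\hat w\in\Xi(n)$.

If $b$ is a generator, an optimal packing of capacity $b$ can neither leave capacity unused nor split into two parts. It is therefore the single item $b$, and $w_b=f(b)>f(b-1)\ge w_x$ for all $x<b$. The last assertion follows from the definition of $\hat w$. □

**Lemma 2.3** *A $1/k$-facet $\xi$ with generator set $B$ satisfies $k\le\prod_{b\in B}(n/b)$.*

*Proof* For $x<n/2$ we define a packing $t^x\in\mathbb Z^B$ of capacity $x$ with $\xi_x=t^x\cdot\xi_B$. Let $t^0=t^1=0$, and let $t^b$ be the unit vector for $b\in B$. For any other $x$ there is $0<x'<x$ with $\xi_x=\xi_{x'}+\xi_{x-x'}$, and we put $t^x=t^{x'}+t^{x-x'}$. If $B$ is empty, this shows that $k=1$.

For $\theta\in\mathbb R^B$, put $\eta_x=t^x\cdot\theta$ for $x<n/2$, and extend $\eta$ by the equations in (2). This map is injective and sends $\xi_B$ to the vertex $\xi$. Hence the inequalities tight at $\xi$, read as equations in $\theta$, have the unique solution $\xi_B$.

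For a tight triple $1\le x\le x'\le x''$ with sum $n$, the equation is

$$(t^x+t^{x'}+t^{x''})\cdot\theta=1,\qquad 2(t^x+t^{x'})\cdot\theta=1,\qquad\text{or}\qquad(t^x+t^{x'}-t^{x+x'})\cdot\theta=0,$$

according as $x''$ is less than, equal to or greater than $n/2$. In each case the row $\alpha$ is integer and $\sum_b|\alpha_b|\,b/n\le1$.

Choose $|B|$ independent rows, and let $k'$ be the absolute value of their determinant. Multiplying column $b$ by $b/n$ and applying Hadamard's inequality gives $k'\le\prod_b(n/b)$. By Cramer's rule $k'\xi_B$ is integer. So (1) holds with $k'$, and $k\le k'$. □

## 3 A general approach to bounding the gaps

In this section we collect two facts used throughout. By linear programming duality, for finite $R\subseteq\Xi(n)$ and $v\ge0$,

$$z^R(v)=\min\Big\{x_0+\sum_{\eta\in R}x_\eta:\ v\le x_0\lambda+\sum_{\eta\in R}x_\eta\eta,\ x\ge0\Big\}. \tag{4}$$

The sign condition on $x_0$ is forced by the first coordinate. As in [17], a feasible $x$ is a *dual certificate*.

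The function $z^R$ is monotone and sublinear, and it is at most 1 on the convex hull of $R\cup\{\lambda\}$. Applied to the family of all facets, (4) shows that $v/z^{IP}(v)$ is dominated by a convex combination of $\lambda$ and facets. Hence

$$1+\Gamma(R)=\max\{z^R(\xi):\ \xi\text{ a facet}\}. \tag{5}$$

In particular, $1+\gamma(\xi)=z^R(\xi)$ when $R$ consists of the other facets.

Our lower bounds for facets use the following consequence of (4).

**Lemma 3.1** *Let $\xi$ be a facet and $z^R(\xi)=1+\gamma$. There is a random $\eta\in R\cup\{\lambda\}$ such that every triple tight at $\xi$ has expected slack at most $\gamma$ at $\eta$.*

*Proof* Normalizing an optimal dual certificate gives $\xi\le(1+\gamma)\mathbb E\eta$. If $\xi(T)=1$, then $\mathbb E\eta(T)\ge1/(1+\gamma)\ge1-\gamma$. □

Our upper bounds begin by removing the small items.

**Lemma 3.2** *Let $\xi$ be a facet and $r\ge2$ an integer. Then $\xi\le\rho\lambda+\omega w$, where*

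$$\rho\ge0,\qquad 0\le\omega\le1,\qquad \rho+\omega\le1+\frac1{r-1},$$

*and where $w\ge0$, $z^{IP}(w)\le1$, and $w_i=0$ for $i=1$ and for $i\le n/r$.*

*Proof* Let $\rho$ be the largest ratio $\xi_i/\lambda_i$ with $1\le i\le n/r$, or 0 if there is no such $i$. Let $v$ be the positive part of $\xi-\rho\lambda$. It vanishes at the required indices.

Take a packing $t$ of capacity $n$ within the support of $v$. If $\rho>0$, add as many copies as will fit of an item $i\le n/r$ attaining $\rho$. Validity of $\xi$ gives

$$1\ge\xi t+\rho(1-\lambda t-1/r)=vt+\rho(1-1/r).$$

Thus $0\le z^{IP}(v)\le\omega:=1-\rho(1-1/r)$. It follows that $\rho\le r/(r-1)$ and $\rho+\omega=1+\rho/r\le1+1/(r-1)$. Take $w=v/\omega$, or $w=0$ if $\omega=0$. □

## 4 Global upper bounds for the gaps

In this section, we prove the upper bound of Theorem 1.2 and then use it to prove the upper bound of Theorem 1.1.

### 4.1 Removing all facets of large denominator

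For an integer $r\ge2$, let $R_r$ be the family of facets that have at most $4r\log r$ generators, all larger than $n/r$.

**Theorem 4.1** *We have $\Gamma(R_r)\le5/r$. Every member of $R_r$ has denominator at most $\exp(4r\log^2r)$.*

*Proof* The second assertion follows from Lemma 2.3. For the first, let $\xi$ be a facet and take $\rho,\omega,w$ from Lemma 3.2. The entries of $w$ lie in $[0,1]$. Obtain $w'$ by rounding each entry down into the set consisting of 0 and the powers of $(1+1/r)^{-1}$ in $[r^{-2},1]$. There are at most $1+2(r+1)\log r\le4r\log r$ such powers.

A positive entry $w_i$ that is rounded to zero is smaller than $(1+1/r)r^{-2}$, and has $\lambda_i>1/r$. Therefore

$$w\le(1+1/r)(w'+\lambda/r).$$

By Lemma 2.2, $w'$ is dominated by a member of $\Xi(n)$ with at most $4r\log r$ generators, all larger than $n/r$. That member is a convex combination of facets in $R_r$. So $z^{R_r}(w')\le1$, and

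$$z^{R_r}(\xi)\le\rho+\omega(1+1/r)^2\le1+\frac1{r-1}+\frac2r+\frac1{r^2}\le1+\frac5r .$$

Equation (5) completes the proof. □

For large $k$, the choice $r=\lfloor\log k/(2\log\log k)^2\rfloor$ gives $R_r\subseteq F_k(n)$. This proves the upper bound of Theorem 1.2.

### 4.2 Removing one facet

A better dual certificate is available for a single facet. We lower the coefficient of one generator, chosen at random.

**Theorem 4.2** *Let $0<\varepsilon\le1$, and let $\xi$ be a $1/k$-facet with $g$ generators and $\gamma(\xi)\ge\varepsilon$. Then*

$$g\le1+\sqrt{\varepsilon^{-1}\log(3/\varepsilon^2)}\qquad\text{and}\qquad k\le(6/\varepsilon)^g .$$

*Proof* Let $R$ consist of the facets other than $\xi$, and let $r=\lfloor5/\varepsilon\rfloor+1\le6/\varepsilon$. If $\xi\notin R_r$, Theorem 4.1 would give $\gamma(\xi)\le5/r<\varepsilon$. Hence all generators $b_1<\cdots<b_g$ of $\xi$ exceed $n/r$, and Lemma 2.3 gives $k\le r^g$. It remains to bound $g$, and we may assume $g\ge2$.

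For a generator $b$, take $\delta_b$ from (3). Obtain $\eta^b$ from $\xi$ by subtracting $\delta_b$ at $b$ and adding $\delta_b$ at $n-b$. Among the triples with sum $n$, only $(x,b-x,n-b)$ with $0<x<b$ increase in value, and these remain feasible by (3). So $\eta^b\in\Xi(n)$. Since $b$ is not a generator of $\eta^b$, this vector is a convex combination of facets in $R$.

We use these vectors in two ways. First, $\xi\le\eta^b+r\delta_b\lambda$, so $\varepsilon\le r\delta_b$. Writing $f_j=\xi(b_j)$, we obtain

$$f_1\ge\delta_{b_1}\ge\varepsilon^2/6,\qquad f_g\le1/2. \tag{6}$$

Second, let $V=\sum_b\xi_b/\delta_b$ and give $\eta^b$ the weight $\xi_b/(V\delta_b)$. The resulting convex combination equals $(1-1/V)\xi_b$ at each generator and is at least $\xi$ elsewhere. Thus $(1-1/V)(1+\varepsilon)\le1$, which means $V\le1+1/\varepsilon$. The term of $b_1$ in $V$ is at least 1, so

$$\sum_{j=2}^g\frac{f_j}{\delta_{b_j}}\le\frac1\varepsilon. \tag{7}$$

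For $j\ge2$ we have $\delta_{b_j}\le\xi(b_j)-\xi(b_j-1)\le f_j-f_{j-1}$, and hence $\delta_{b_j}/f_j\le\log(f_j/f_{j-1})$. By the Cauchy–Schwarz inequality, (6) and (7),

$$(g-1)^2\le\sum_{j=2}^g\frac{f_j}{\delta_{b_j}}\ \sum_{j=2}^g\frac{\delta_{b_j}}{f_j}\le\frac1\varepsilon\log\frac{f_g}{f_1}\le\frac1\varepsilon\log\frac3{\varepsilon^2}.\qquad\square$$

Since $\xi_i\le1/\lfloor n/i\rfloor\le2\lambda_i$, we always have $\gamma(\xi)\le1$. Suppose that $\xi$ has denominator at least $k$ and $\gamma=\gamma(\xi)\ge(\log k)^{-2}$. Theorem 4.2 with $\varepsilon=\gamma$ gives $\log k=O(\gamma^{-1/2}(\log\log k)^{3/2})$. This proves the upper bound of Theorem 1.1.

A facet is determined by its generators and their coefficients. Theorem 4.2 therefore also shows that, for fixed $\varepsilon$, the number of facets with gap at least $1+\varepsilon$ is polynomial in $n$.

## 5 The valid $1/k$-inequalities

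In this section, we give a dual and a primal certificate for Theorem 1.3.

*Proof of Theorem 1.3* Apply Lemma 3.2 to a facet $\xi$ with $r=\lceil\sqrt k\rceil+1$, and put $w'=\lfloor kw\rfloor/k$. Then $w\le w'+(r/k)\lambda$. By Lemma 2.2, a valid $1/k$-inequality dominates $w'$. Therefore

$$z^{I_k(n)}(\xi)\le1+\frac1{r-1}+\frac rk\le1+\frac2{\sqrt k}+\frac2k,$$

and (5) gives the upper bound.

For the lower bound, let $k\ge8$, $j=\lfloor\sqrt{k/2}\rfloor$ and $q=\lfloor k/j\rfloor+1\ge3$. Take $n=(q+1)i-1$ with $i\ge2$. Every $\eta\in I_k(n)$ has $\eta_i\le1/q<j/k$ and $\eta_i\ne1/2$, so $\eta_i\le(j-1)/k$. Also,

$$\frac k{j-1}\ge\frac kj+2\ge q+1>\frac ni .$$

Thus the point whose only non-zero coordinate is $t_i=n/i$ is feasible for the relaxation. The integer maximum of $t_i$ is $q$. Letting $i\to\infty$ gives $\sup_n\Gamma(I_k(n))\ge1/q=(1-o(1))/\sqrt{2k}$. □

## 6 Strong facets with large denominators

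In this section, we construct the facets for both lower bounds. Each consists of many small blocks, and different blocks contribute different primes to the denominator. The denominator is then exponential in the number of blocks, while distinct coefficients remain far apart.

### 6.1 A small rigid set for each prime

The next lemma combines the binary addition chain of a prime with a random dilation, a device familiar from Erdős's work on sum-free sets [9].

**Lemma 6.1** *Let $\ell$ be an integer, $q<2^\ell$ a prime and $\sigma=1/(64\ell^4)$. There is a set $Y$ with $\{0,1\}\subsetneq Y\subseteq[0,1]\cap\frac1q\mathbb Z$ and $|Y|\le2\ell$ that has the following properties.*

(a) *Distinct elements of $Y+Y$ differ by at least $\sigma$.*

(b) *If $g:Y\to\mathbb R$ satisfies $|g(y_1)+g(y_2)-g(y_3)-g(y_4)|\le\varepsilon$ whenever $y_1+y_2=y_3+y_4$, then $|g(y)-(1-y)g(0)-yg(1)|\le9\varepsilon$ for all $y\in Y$.*

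*Proof* The binary digits of $q$ give integers $c_0=1,c_1,\ldots,c_p=q$ with $p<\ell$ and $c_{j+1}=2c_j+b_j$, where $b_j\in\{0,1\}$. Let $E$ consist of all $c_j$ and of the numbers $2c_j$ with $j<p$. Then $|E|<2\ell$. For $a\in\{1,\ldots,q-1\}$, let $y(c)$ be the fractional part of $ac/q$, and put $Y=y(E)\cup\{1\}$. This set contains $0=y(q)$ and the non-integer $a/q$.

Choose $a$ uniformly at random. For four members of $E$, the number $y(e_1)+y(e_2)-y(e_3)-y(e_4)$ is an integer if $q$ divides $e_1+e_2-e_3-e_4$. Otherwise its distance from $\mathbb Z$ is less than $\sigma$ with probability at most $2\sigma q/(q-1)\le4\sigma$. Since $4\sigma|E|^4<1$, some $a$ avoids all these events. This proves (a).

For (b), subtract an affine function so that $g(0)=g(1)=0$, and put $G(c)=g(y(c))$. If $c,c',c+c'\in E$, then $y(c)+y(c')$ equals $y(c+c')+0$ or $y(c+c')+1$. Thus $|G(c)+G(c')-G(c+c')|\le\varepsilon$. It follows that

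$$|G(c_{j+1})-2G(c_j)-b_jG(1)|\le2\varepsilon .$$

Starting from $G(c_p)=0$, backward induction gives $|G(c_j)+\beta_jG(1)|\le2\varepsilon$, where $\beta_p=0$ and $\beta_j=(\beta_{j+1}+b_j)/2\in[0,1]$. At $j=0$ this yields $|G(1)|\le2\varepsilon$. Hence $|G(c_j)|\le4\varepsilon$ and $|G(2c_j)|\le9\varepsilon$. □

The set $\{0,1\}$ also satisfies (a) and (b). Since $Y\subseteq Y+Y$, the separation in (a) holds within $Y$ as well.

### 6.2 The construction

Let $M\ge2$, and let $q_1,\ldots,q_M$ be either the first $M$ primes or the first $M$ odd primes. Choose $\ell=O(\log M)$ with $q_M<2^\ell$, and take $\sigma$ from Lemma 6.1. Put

$$m=4M,\quad L=2m+1,\quad u=\frac1{23L},\quad \mu=\sigma u,\quad W=q_1\cdots q_M,$$

$$p_i=4^iW,\quad N=16p_m+1,\quad n=57N .$$

Then $n$ is odd and $\log n=O(M\log M)$.

There are *blocks* $0,\ldots,m$. Blocks $M,\ldots,3M-1$ are the *middle blocks*. For $1\le j\le M$, the two blocks $i=M+2j-2$ and $i=M+2j-1$ receive as $Y_i$ the set of Lemma 6.1 for $q_j$. Every other block receives $Y_i=\{0,1\}$.

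We define the following indices, called *marks*, with $0\le i\le m$, $y\in Y_i$, $z\in Y_i+Y_i$ and $e\in\{0,1\}$.

| Mark | Index | Value | Range of values |
|---|---|---|---|
| $Z$ | $0$ | $0$ | $0$ |
| $D(i)$ | $13N-p_i-W$ | $5L-2i$ | $[4L+1,\ 5L]$ |
| $C(i,z)$ | $17N-2p_i-zW$ | $7L-4i-z$ | $[5L,\ 7L]$ |
| $A(i,y)$ | $20N+p_i+yW$ | $8L+2i+y$ | $[8L,\ 9L]$ |
| $H(e)$ | $24N+eW$ | $10L-1+e$ | $[10L-1,\ 10L]$ |

Each index differs from its leading multiple of $N$ by less than $N/4$. The values are non-decreasing in the index and strictly increasing within each letter. Distinct values differ by at least $\sigma$.

The *cell* of a mark consists of the indices from that mark up to, but excluding, the next mark. The last cell ends at $(n-1)/2$. An index inherits the letter and value of its cell. The cells of $D(i)$, $C(i,z)$ and $A(i,y)$ belong to block $i$. For $x<n/2$, let $\xi_x$ be $u$ times the value of $x$, and let $\xi_{n-x}=1-\xi_x$.

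The following triples are tight at $\xi$:

$$\big(A(i,y),\ A(i,y'),\ C(i,y+y')\big),\qquad y,y'\in Y_i, \tag{8}$$

$$\big(A(i,1-e),\ D(i),\ H(e)\big),\qquad e\in\{0,1\}, \tag{9}$$

$$G_i=\big(A(i-1,1),\ A(i,1),\ C(i,0)\big),\qquad i\ge1. \tag{10}$$

The indices in (8) and (9) sum to exactly $n$, and those in (10) sum to less than $n$. The triples (8) fix the shape of a block. The triples (9) give all blocks a common scale, and the triples (10) join consecutive blocks.

Since $n$ is odd, every inequality in (2) can be written in one of two forms:

(I) $\eta_x+\eta_{x'}\le\eta_{x+x'}$, where $x\le x'$ and $x+x'<n/2$;

(II) $\eta(T)\le1$, where the entries of $T$ are less than $n/2$ and sum to $n$.

Such a constraint *meets* a block if one of its three indices belongs to that block.

**Lemma 6.2** *We have $\xi\in\Xi(n)$, and each constraint* (I) *or* (II) *has slack zero or at least $\mu$ at $\xi$. A constraint that meets a middle block satisfies one of the following.*

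(a) *Its slack is at least $2Mu$.*

(b) *It has form* (I)*, with $x$ of letter $Z$ and $x',x+x'$ of a common letter, or it has form* (II) *with letters $AAC$ or $ADH$. Its slack is zero or at least $(1+\Delta)\mu/2$, where $\Delta$ is the largest difference between the numbers of the blocks it meets.*

*If the slack in* (b) *is zero, then in form* (I) *the indices $x'$ and $x+x'$ share a cell. In form* (II)*, the triple is one of* (8) *and* (9)*, or lies in the same cells as some $G_i$.*

*Proof* We measure slack in units of $u$. Observe that every value in a middle block is at distance at least $2M$ from both ends of the range of its letter.

Consider form (I). If $x$ has letter $Z$, the slack is the difference of the values of $x+x'$ and $x'$, so it is zero or at least $\sigma$. Suppose also that a middle block is met. If the letters of $x'$ and $x+x'$ differ, (a) holds. If they agree, the slack is at least $2\Delta-1$ and vanishes only within one cell.

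If $x$ does not have letter $Z$, then $x+x'<28.5N$ forces both $x$ and $x'$ to have letter $D$. Their sum lies in the cell of $H(1)$. If their blocks are $i$ and $j$, the slack is $2i+2j$, and (a) holds when a middle block is met.

Now consider form (II), and replace each entry by the mark of its cell. The three marks sum to at most $n$, so their leading coefficients, taken from $\{0,13,17,20,24\}$, sum to at most 57.

Suppose this sum is less than 57. Then either $Z$ occurs, or the letters are termwise at most $AAD$, $ACC$ or $CDH$ in the order $D<C<A<H$. In each case the largest values of the three letters sum to an integer that is at most $23L$. The slack is therefore a non-negative integer plus the distances of the three values from the tops of their ranges. It is zero or at least $\sigma$, and (a) holds when a middle block is met.

The sum equals 57 only for $AAC$ and $ADH$. For the marks $A(i,y),A(j,y'),C(l,z)$ with $i\le j$, we have

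$$p_i+p_j+(y+y')W\le2p_l+zW .$$

This forces $j\le l$, because $p_{l+1}\ge2p_l+2W$. If $i=l$, it gives $y+y'\le z$, and the slack $z-y-y'$ is zero or at least $\sigma$. If $i<l$, the slack is

$$(4l-2i-2j-2)+z+(1-y)+(1-y').$$

Each of these four terms is zero or at least $\sigma$, and the first is at least $2\Delta-2$. All four vanish only for $G_l$.

For the marks $A(i,y),D(l),H(e)$, we have $p_i+(y+e)W\le p_l+W$. Thus $i\le l$, and $y+e\le1$ if $i=l$. The slack is $2(l-i)+1-y-e$. It is at least $2\Delta-1$, and it is at least $\sigma$ unless the marks form a triple (9).

Finally, $\max\{\sigma,2\Delta-2\}\ge(1+\Delta)\sigma/2$ for every integer $\Delta\ge0$, which gives the bound in (b). If the marks form a triple (8) or (9), they already sum to $n$, so the original entries were the marks themselves. □

### 6.3 Stability

For a cell with first index $x$ and last index $x'$, its *cell triple* is $(0,x,n-x')$. This triple is tight at $\xi$. Its slack at $\eta$ is $\eta_{x'}-\eta_x$, the increase of $\eta$ over the cell.

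Let $\mathcal T_i$ consist of the triples (8)–(10) with parameter $i$ and the cell triples of block $i$. Then $|\mathcal T_i|=O(\ell^2)$. Let $\mathcal T_*$ consist of the cell triples of $Z$, $H(0)$ and $H(1)$, and of three further triples tight at $\xi$:

$$\big(D(0),A(m,1),A(m,1)\big),\quad \big(C(0,0),C(0,0),A(m,1)\big),\quad \big(D(0),D(0),\tfrac{n+1}2\big). \tag{11}$$

For $\eta\in\Xi(n)\cup\{\lambda\}$, let $s_i$ and $s_*$ be the total slacks of $\mathcal T_i$ and $\mathcal T_*$ at $\eta$, and let $S=s_*+\sum_is_i$. The cell of $Z$ contains $12N$, so

$$s_*>1/5\quad\text{if }\eta=\lambda. \tag{12}$$

For $\eta\in\Xi(n)$, put

$$d=\eta-\xi,\qquad a_i=d(A(i,1)),\qquad h=d(H(1))-d(H(0)).$$

A triple $T$ that is tight at $\xi$ has slack $-d(T)$ at $\eta$. Define a vector $f^i$ on the indices below $n/2$, constant on cells and zero outside block $i$, by

$$\begin{aligned}
f^i(A(i,y))&=d(A(i,y))-a_i+(1-y)h,\\
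f^i(C(i,z))&=d(C(i,z))+2a_i-(2-z)h,\\
f^i(D(i))&=d(D(i))+a_i+d(H(0)).
\end{aligned}\tag{13}$$

It measures how far block $i$ of $\eta$ is from a shifted and rescaled copy of block $i$ of $\xi$. Substitution shows that

$$f^i(A(i,1))=0,\qquad f^i(T)=d(T)\ \text{ for the triples (8) and (9) of block }i. \tag{14}$$

**Lemma 6.3** *Every $\eta\in\Xi(n)$ satisfies*

$$\|f^i\|_\infty=O(s_i),\qquad a_i-a_{i-1}=2h+O(s_i)\ \ (i\ge1),\qquad h=O(S/M),\qquad \|d\|_\infty=O(S).$$

*Proof* Put $g(y)=d(A(i,y))$. Subtracting two triples (8) with the same third entry verifies the hypothesis of Lemma 6.1(b) with $\varepsilon=s_i$. Subtracting the two triples (9) gives $g(1)-g(0)=h+O(s_i)$. Hence $f^i=O(s_i)$ at the marks $A(i,y)$. By (14), the same holds at $C(i,z)$ and $D(i)$.

In particular, $d(C(i,0))=-2a_i+2h+O(s_i)$. Together with $d(G_i)=O(s_i)$, this gives the second estimate.

Put $a=a_0-h$ and $b=d(H(1))$. Up to errors $O(S)$, we have $d(D(0))=-a-b$, $d(C(0,0))=-2a$ and $d((n+1)/2)=-b$. The triples (11) therefore show that

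$$-a-b+2a_m,\qquad -4a+a_m,\qquad -2a-3b$$

are all $O(S)$. These three linear forms are independent, so $a$, $b$ and $a_m$ are $O(S)$.

Summing the second estimate gives $a_m-a=(2m+1)h+O(S)$, and hence $h=O(S/M)$. Partial sums then give $a_i=O(S)$ for all $i$. By (13), $d=O(S)$ at every mark. The cell triples extend this bound to every index below $n/2$, and $d_{n-x}=-d_x$ covers the rest. □

### 6.4 The gap of the facet

**Theorem 6.4** *The vector $\xi$ is a facet of denominator $23LW$, and $\gamma(\xi)=\Omega\big(1/(M^2\log^6M)\big)$.*

*Proof* The members of $\Xi(n)$ with $S=0$ form a face. By Lemma 6.3 this face is $\{\xi\}$, so $\xi$ is a vertex.

All coefficients of $\xi$ are multiples of $u/W$, and none equals $1/2$. Conversely, suppose that $k\xi$ is integer. Since $\xi(A(i,y))-\xi(A(i,0))=yu$, the number $kuy$ is an integer for all $i$ and $y\in Y_i$. Thus $ku$ is an integer divisible by every $q_j$. The denominator is therefore $W/u=23LW$.

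Let $\eta$ be a facet with $\|\eta-\xi\|_\infty<\mu/3$. Every constraint (I) or (II) tight at $\eta$ has slack less than $\mu$ at $\xi$, and so is tight at $\xi$ by Lemma 6.2. Since $\eta$ is a vertex, $\eta=\xi$. By Lemma 6.3, every other facet has $S=\Omega(\mu)$. By (12), so does $\lambda$.

Now apply Lemma 3.1 to the family of the other facets. Since $S$ is a sum of $O(M\ell^2)$ slacks,

$$\Omega(\mu)\le\mathbb ES\le O(M\ell^2)\,\gamma(\xi).$$

The result follows from $\mu=\Omega(1/(M\ell^4))$. □

Given $k$, take the least $M$ with $M!\ge k$. Then $23LW\ge k$ and $M\log M=O(\log k)$, so $n\le k^{O(1)}$ and $M^2\log^6M=O((\log k)^2(\log\log k)^4)$. The denominator is even or odd according to whether the prime 2 is used. This completes the proof of Theorem 1.1.

## 7 A lower bound for all facets of small denominator

In this section, we prove the lower bound of Theorem 1.2, keeping the notation of Sect. 6. We show that a facet which nearly agrees with $\xi$ around the two blocks of a prime must inherit that prime. The proof depends on extremality, as Theorem 1.3 shows it must.

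For $1\le j\le M$, let $i=M+2j-2$ and put

$$\Phi_j(\eta)=s_*+\sum_{l=0}^m\frac{s_l}{1+|l-i|}.$$

**Lemma 7.1** *There is an absolute constant $0<c\le1/5$ with the following property. If $\eta$ is a facet of denominator $k'$ and $\Phi_j(\eta)\le c\mu$, then*

$$J=2k'\big(\eta(H(1))-\eta(H(0))\big)$$

*is a positive integer multiple of $q_j$.*

*Proof* Write $\Phi=\Phi_j(\eta)$. Since $S\le(m+1)\Phi$, Lemma 6.3 gives $h=O(\Phi)$ and $\|d\|_\infty=O(M\Phi)$. For small $c$ we have $|h|<u$, so $J=2k'(u+h)>0$. By (1), $2k'\eta$ is integer, and so is $J$.

First we show that, for small $c$, *a constraint* (I) *or* (II) *which meets block $i$ or $i+1$ and is tight at $\eta$ is also tight at $\xi$.* In case (a) of Lemma 6.2, the slack at $\xi$ is at least $2Mu$. It changes by at most $3\|d\|_\infty=O(cMu)$, so it stays positive.

In case (b), every block that the constraint meets is within distance $\Delta+1$ of $i$. The numbers $s_l$ with $|l-i|\le\Delta+1$ sum to at most $(\Delta+2)\Phi$. By (13), Lemma 6.3 and the cell triples, $d$ varies by $O((1+\Delta)\Phi)$ over the cells of any one letter in these blocks. Also, $d$ varies by $O(\Phi)$ over the two cells of letter $H$, and $|d|\le\Phi$ on the cell of $Z$.

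The slack of a constraint (I) therefore changes by $O((1+\Delta)\Phi)$. The same holds for a constraint (II), by comparison with a triple $T$ of the form (8) or (9) in block $i$ that has the same letters, since $|d(T)|\le s_i\le\Phi$. A positive slack at $\xi$ is at least $(1+\Delta)\mu/2$, so it stays positive for small $c$. This proves the first claim.

Second we show that $f^i=0$ or $f^{i+1}=0$. Let $g$ equal $1$, $-2$ and $-1$ on the cells of block $i$ with letters $A$, $C$ and $D$ respectively, and zero elsewhere. Suppose that $f^i$ and $f^{i+1}$ are both non-zero. They have disjoint supports and vanish at $A(i,1)$, where $g$ does not. Hence $f^i$, $f^{i+1}$ and $g$ are linearly independent, and some non-zero linear combination $\varphi$ of them satisfies

$$\varphi(G_i)=\varphi(G_{i+1})=0.$$

We check that adding $\varphi$ preserves every constraint tight at $\eta$. This is clear if the constraint meets neither block. Otherwise it is tight at $\xi$, and Lemma 6.2 leaves three possibilities.

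1. It has form (I), with $x$ of letter $Z$ and with $x'$ and $x+x'$ in one cell. It is preserved because $\varphi$ is constant on cells and zero on the cell of $Z$.
2. It is a triple $T$ of the form (8) or (9). Then $g(T)=0$. Also $d(T)=0$, since $T$ is tight at both $\xi$ and $\eta$. By (14), $f^i(T)=f^{i+1}(T)=0$.
3. It lies in the cells of $G_i$, $G_{i+1}$ or $G_{i+2}$. The first two are preserved by the choice of $\varphi$. The third meets the two blocks only in the cell of $A(i+1,1)$, where $\varphi$ vanishes.

Extend $\varphi$ by $\varphi_{n-x}=-\varphi_x$. Then $\eta\pm\tau\varphi\in\Xi(n)$ for small $\tau>0$, which contradicts the fact that $\eta$ is a vertex.

Thus $f^l=0$ for some $l\in\{i,i+1\}$. By (13),

$$\eta(A(l,y))-\eta(A(l,0))=y(u+h)\quad\text{for all }y\in Y_l .$$

Multiplying by $2k'$ shows that $yJ$ is an integer. Since $Y_l$ contains a non-integer multiple of $1/q_j$, the prime $q_j$ divides $J$. □

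**Theorem 7.2** *Let $M$ be even and $k\le(M/2)!$. For the order $n$ of Sect. 6.2,*

$$\Gamma(F_k(n))=\Omega\big(1/(M\log^7M)\big).$$

*Proof* Let $\eta\in F_k(n)$. The integer $J$ in Lemma 7.1 does not depend on $j$, and $J\le k$ because $\eta(H(1))\le1/2$. A product of $M/2$ distinct primes exceeds $(M/2)!$. Hence $\Phi_j(\eta)\le c\mu$ holds for fewer than $M/2$ values of $j$, and

$$\sum_{j=1}^M\Phi_j(\eta)\ge c\mu M/2. \tag{15}$$

By (12), this also holds for $\eta=\lambda$.

Let $z^{F_k(n)}(\xi)=1+\gamma$, and take the random $\eta$ of Lemma 3.1. Then $\mathbb Es_*=O(\gamma)$ and $\mathbb Es_l=O(\gamma\ell^2)$ for every $l$. Summing the harmonic weights gives $\mathbb E\Phi_j=O(\gamma\ell^2\log M)$. Taking expectations in (15), we obtain

$$\Gamma(F_k(n))\ge\gamma=\Omega\!\left(\frac{\mu}{\ell^2\log M}\right)=\Omega\!\left(\frac1{M\log^7M}\right).\qquad\square$$

Given $k$, take the least even $M$ with $(M/2)!\ge k$. Then $M\log M=O(\log k)$, so $n\le k^{O(1)}$ and $M\log^7M=O(\log k\,(\log\log k)^6)$. This completes the proof of Theorem 1.2.

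Together, Theorems 4.2 and 7.2 show that the $\xi$-relaxation gap understates the joint contribution of weak facets. The facets with $\gamma(\xi)\ge\varepsilon$ have denominators at most $\exp(\varepsilon^{-1/2+o(1)})$. For suitable $n$, the relaxation that keeps only these facets is therefore weaker than $P(K(n))$ by a factor of at least $1+\varepsilon^{1/2+o(1)}$, although each omitted facet has gap less than $1+\varepsilon$.
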